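\documentclass[11pt,letterpaper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tcolorbox}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dist}{\operatorname{dist}}

\title{\Large Player-Wise Randomized Smoothing of Potential Games:\\ Potentiality, Universality, and Exact Complexity Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smoothing-enabled gradient schemes solve a nonsmooth potential game through a surrogate in which each player averages its cost over a small ball of its own strategies. Their analysis needs the surrogate to be a potential game, which is known when only private terms are smoothed. We determine what this operation does to coupled costs. First, a Lipschitz potential survives at all radii if and only if players of different dimensions do not interact and every other interaction solves the ultrahyperbolic equation. Second, smoothing is universal: up to auxiliary coordinates and arbitrarily small errors, it produces general games from potentials of the same condition number. Third, we find the complexity of solving the surrogate. Fix the number $N$ of players and the condition number $\kappa$ of a strongly convex potential, let the dimensions be $n_1\ge\dots\ge n_N$, and put $K=\lfloor(\kappa+1)^2/(\kappa-1)^2\rfloor$. At small constant relative accuracy, the randomized query complexity is $\cO(1)$ if $K\ge N$. Otherwise it is $2^{\Theta(n_{K+1})}$ and the problem is PPAD-hard. For two players the transition is exactly at $\kappa=3+2\sqrt2$. The lower bounds hold even when the algorithm chooses the smoothing radius, and they extend to convex $1$-Lipschitz potentials at constant absolute accuracy.
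\end{abstract}

\section{Introduction}\label{sec:intro}

Potential games \cite{MS} owe their computational appeal to one fact: simultaneous gradient play is a gradient method for a single function. Randomized smoothing, in turn, makes gradient methods available for Lipschitz objectives. This paper studies how the two fit together. We consider the $N$-player game
\begin{equation}\label{G}
\min_{x_i\in X_i}\ f_i(x_i,x_{-i}),\quad\forall i\in[N],\tag{$\mathrm G$}
\end{equation}
where $N\ge2$, each $X_i\subseteq\R^{n_i}$ is closed and convex, and the costs are locally Lipschitz on $\R^n$, with $n\triangleq\sum_i n_i$. We assume that \eqref{G} has a locally Lipschitz potential $P:\R^n\to\R$, meaning that $f_i-P$ does not depend on $x_i$. Its \emph{player-wise randomized smoothing} at radius $\eta>0$ is
\begin{equation}\label{Geta}
\min_{x_i\in X_i}\ f_i^\eta(x_i,x_{-i})\triangleq\E\big[f_i(x_i+\eta u_i,x_{-i})\big],\quad\forall i\in[N],\tag{$\mathrm G^\eta$}
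\end{equation}
where $u_i$ is uniform on the unit ball of $\R^{n_i}$. An equilibrium of \eqref{Geta} is a profile at which each player is first-order stationary.

Xiao \cite{Xiao} proposed to approach Clarke--Nash equilibria (CNE) through such a surrogate. When $f_i(x)=h_i(x_i)+m_i(x)$ with $m_i$ smooth, only the private term $h_i$ needs smoothing. The potential then survives, and the randomized smoothed RSG (RS-RSG) scheme of \cite{Xiao} solves the surrogate with polynomial sample complexity. For general costs, \cite[Remark 4.4]{Xiao} observes that potentiality can fail and leaves that case open. We ask when it fails, how badly, and at what computational price.

\subsection{Motivating Examples}

\subsubsection{Games with a Nonsmooth Aggregate Cost}

Let all players have the same dimension, and let $f_i(x)=h_i(x_i)+\psi(x_1+\dots+x_N)$, where $\psi$ is a Lipschitz congestion charge. Every player smooths $\psi$ in the same way, so \eqref{Geta} is a potential game although the coupling is nonsmooth. This property is fragile. With two players and the charge $\psi(x_1+2x_2)$, one player smooths $\psi$ at radius $\eta$ and the other at radius $2\eta$. The potential is then lost for all small $\eta$ unless $\psi$ is affine (Remark \ref{rem:examples}).

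\subsubsection{A Bimatrix Game Hidden in a Quartic Potential}\label{sec:quartic}

Let $U_1,U_2\in\R^{d\times d}$ have positive entries. Player $i\in\{1,2\}$ selects a probability vector $a_i\in\R^d$ and a scalar $z_i\in[-1,1]$, and both players minimize
\[
P=z_1^2\,a_1^\top U_1a_2+z_2^2\,a_1^\top U_2a_2 .
\]
Every profile with $z=0$ minimizes $P$ over the strategy set. By symmetry of the ball,
\[
f_i^\eta=P+\tfrac{\eta^2}{d+3}\,a_1^\top U_ia_2 .
\]
Hence the equilibria of \eqref{Geta} are exactly the profiles in which $z=0$ and $(a_1,a_2)$ is a Nash equilibrium of the bimatrix game with costs $(U_1,U_2)$. Finding one is PPAD-hard \cite{CDT}. The variable $z$ lets the potential detect which player is being perturbed. This example is degenerate and nonconvex, but we will show that the same mechanism operates in well-conditioned strongly convex problems.

\subsection{Related Work}

\noindent\textbf{Randomized smoothing and potential games.} For one decision maker, the smoothed problem can be solved to approximate stationarity with polynomially many samples \cite{LZJ,MSY}. Building on the RSG method \cite{GLZ}, Xiao \cite[Theorem 4.2]{Xiao} obtained such a bound for games with private nonsmoothness. The reason to smooth one player at a time is that $\nabla_{x_i}f_i^\eta(x)$ lies in the Goldstein subdifferential of $f_i(\bullet,x_{-i})$, with the rivals held fixed \cite[Lemma 2.2]{Xiao}. Koren and Taitler \cite{KT} study the resulting equilibrium notion and distinguish it from a weaker one based on joint subdifferentials. Their results concern existence and certification.

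\medskip
\noindent\textbf{Smoothed monotone games.} Drusvyatskiy, Fazel, and Ratliff \cite{DFR} analyze the bandit scheme of \cite{BLM} as gradient play on a smoothed game in which all players are perturbed at once. They show that strong monotonicity survives if the Jacobian of the gradient map is Lipschitz and the radius is small. They name estimators that perturb one player at a time as a direction for further study. We make no assumption beyond a Lipschitz gradient, and we find that a small radius then gives no protection.

\medskip
\noindent\textbf{Lower bounds for fixed points.} Hirsch, Papadimitriou, and Vavasis \cite{HPV} proved exponential lower bounds by hiding a path in a Lipschitz map. Rubinstein \cite{Rub} used error-correcting codes to reach constant accuracy in the Euclidean norm; see also \cite[Appendix A]{DY}. Bernasconi et al.\ \cite{BCCH} use a smooth hard map to prove lower bounds for min-max optimization. We need a map whose Jacobian has a dimension-free Lipschitz constant, and we build one from the ideas of \cite{HPV,Rub}. Our passage from fixed points to games adapts the idea of imitation games \cite{MT}.

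\begin{tcolorbox}
\textbf{Question.} Which games arise as player-wise smoothings of potential games, and how well conditioned must the potential be for the smoothed game to remain tractable?
\end{tcolorbox}

\subsection{Main Contributions and Outline}

\begin{itemize}
\item \textbf{Characterization of potentiality.} Theorem \ref{thm:potential} identifies all potentials for which \eqref{Geta} is a potential game at every radius. The proof connects the question to \'Asgeirsson's mean value theorem.

\item \textbf{Universality.} Averaging preserves the condition number of a cost. Theorem \ref{thm:universal} shows that, in high dimension, it preserves essentially nothing else. One homogeneous potential simulates a given general game at all radii simultaneously.

\item \textbf{Exact complexity thresholds.} Theorems \ref{thm:upper} and \ref{thm:lower} determine the query complexity at constant relative accuracy, up to constants in the exponent, for every fixed $N$ and $\kappa$ and all dimensions; see Table \ref{tab}. In particular, the complexity is polynomial in all the dimensions if and only if
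\[
\kappa\le\frac{\sqrt N+1}{\sqrt N-1}.
\]
It follows that no algorithm extends the guarantee of \cite[Theorem 4.2]{Xiao} to the smoothing of general potential games. Corollary \ref{cor:lip} gives the lower bound for two players with a convex Lipschitz potential.
\end{itemize}

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{ccccc}
\toprule
\textbf{condition number} & $(1,3]$ & $(3,2+\sqrt3]$ & $(2+\sqrt3,3+2\sqrt2]$ & $(3+2\sqrt2,\infty)$\\
\midrule
\textbf{query complexity} & $\cO(1)$ & $2^{\Theta(n_4)}$ & $2^{\Theta(n_3)}$ & $2^{\Theta(n_2)}$\\
\bottomrule
\end{tabular}
\caption{Four players of dimensions $n_1\ge n_2\ge n_3\ge n_4$, at small constant relative accuracy.}
\label{tab}
\end{table}

Section \ref{sec:prelim} collects the tools. Sections \ref{sec:potential}, \ref{sec:universal}, and \ref{sec:threshold} treat the three contributions in order, and Section \ref{sec:concl} concludes. The fixed-point construction is in Appendix \ref{app}.

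\medskip
\noindent\textbf{Notations.} Norms are Euclidean norms or the induced operator norms, and $\Ball$ is the closed unit ball of the relevant space. We identify $u_i\in\R^{n_i}$ with the vector of $\R^n$ whose other blocks vanish. Hessians of functions with locally Lipschitz gradients are understood almost everywhere. The step function $\phi$ equals $0$ on $(-\infty,0]$, $3t^2-2t^3$ on $[0,1]$, and $1$ on $[1,\infty)$. It satisfies $|\phi'|\le3/2$ and $|\phi''|\le6$.

\section{Preliminaries}\label{sec:prelim}

\subsection{The Smoothed Gradient Map}

Let $\cA_i^\eta w(x)\triangleq\E[w(x+\eta u_i)]$. The map $F^\eta\triangleq(\nabla_{x_i}f_i^\eta)_{i=1}^N$ depends only on $P$. By the divergence theorem,
\begin{equation}\label{eq:F}
F_i^\eta(x)=\nabla_{x_i}\cA_i^\eta P(x)=\tfrac{n_i}{\eta}\,\E[P(x+\eta v_i)\,v_i],
\end{equation}
where $v_i$ is uniform on the unit sphere of $\R^{n_i}$. In particular, $F^\eta$ is continuous. Unless stated otherwise we take $X_i=\R^{n_i}$, so the equilibria of \eqref{Geta} are the zeros of $F^\eta$.

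For $\theta\in(0,1)$, let $\cP_\theta$ be the class of potentials
\[
P(x)=\tfrac12\|x\|^2-Q(x),\qquad\nabla Q\ \text{is $\theta$-Lipschitz}.
\]
Up to a positive factor, these are the smooth strongly convex functions with condition number at most $\kappa=(1+\theta)/(1-\theta)$. For $P\in\cP_\theta$ we have
\begin{equation}\label{eq:H}
F^\eta(x)=x-H^\eta(x),\qquad H_i^\eta(x)\triangleq\E[\nabla_{x_i}Q(x+\eta u_i)].
\end{equation}
Each block $H_i^\eta$ is $\theta$-Lipschitz, and $\|H^\eta-\nabla Q\|\le\theta\sqrt N\eta$. The minimizer of $P$ therefore already has a residual of order $\eta$. We accordingly say that $x$ has \emph{relative accuracy} $\epsilon$ if $\|F^\eta(x)\|\le\epsilon\eta$.

\subsection{Mean Value Formulas}

\begin{lemma}[Pizzetti and \'Asgeirsson; see \cite{Asg,CH}]\label{lem:mean}
\emph{(i)} For $w\in C^\infty(\R^m)$, the mean of $w$ over the ball of radius $\eta$ about $y$ is
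\[
w(y)+\frac{\eta^2\,\Delta w(y)}{2(m+2)}+\frac{\eta^4\,\Delta^2w(y)}{8(m+2)(m+4)}+\cO(\eta^6).
\]
If $\Delta^2w\equiv0$, the first two terms give the mean exactly, for every $\eta$.

\noindent\emph{(ii)} Suppose that $w\in C^2(\R^m\times\R^m)$ satisfies $\Delta_yw=\Delta_zw$. Then the mean of $w(\bullet,z)$ over a ball about $y$ equals the mean of $w(y,\bullet)$ over the ball of the same radius about $z$.
\end{lemma}

\subsection{A Smooth Hard Fixed-Point Problem}

An \textsc{End-of-Line} instance is a loopless directed graph on $\{0,1\}^k$ with in-degrees and out-degrees at most one, in which the vertex $0$ is a source. Sources and sinks are understood to be nonisolated. A solution is a sink or another source. A neighbor query returns the predecessor and successor of a vertex. When circuits answer these queries, finding a solution is the defining complete problem of PPAD \cite{Pap}. We recall its standard query bound.

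\begin{lemma}\label{lem:eol}
Let the graph be a path that starts at $0$ and visits all other vertices in uniformly random order. An algorithm making $q\le2^k/8$ neighbor queries has probability at most $1/6$ of querying the sink.
\end{lemma}
\begin{proof}
After $j<q$ queries that miss the sink, the revealed edges split the vertices into at least $2^k-2j$ subpaths. The subpath containing $0$ comes first, and the order of the others is uniform. The next query thus hits the sink with probability at most $1/(2^k-2q)$. Summing over $j$ gives the claim.
\end{proof}

\begin{lemma}\label{lem:brouwer}
There are absolute constants $C_0\ge1$ and $\epsilon_0\in(0,1)$ such that every \textsc{End-of-Line} instance on $\{0,1\}^k$ determines a dimension $d\le C_0k$ and a $C^1$ map $B:\R^d\to\Ball$ with the following properties.

\noindent\emph{(i)} Both $B$ and its Jacobian are $C_0$-Lipschitz.

\noindent\emph{(ii)} Both can be evaluated at any point with at most $C_0$ neighbor queries.

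\noindent\emph{(iii)} From any $x$ with $\|x-B(x)\|\le\epsilon_0$, a solution can be found with at most $C_0$ neighbor queries.

\noindent At rational points, the procedures in \emph{(ii)} and \emph{(iii)} run in polynomial time.
\end{lemma}
\begin{proof}
See Appendix \ref{app}.
\end{proof}

\section{Potentiality of Smoothed Games}\label{sec:potential}

For $i\ne j$, we call each entry of the distributional mixed Hessian $\nabla^2_{x_ix_j}P$ an \emph{$(i,j)$-interaction}. We write $\cL_i\triangleq\Delta_{x_i}/(n_i+2)$.

\begin{theorem}[Characterization of potentiality]\label{thm:potential}
The following are equivalent.

\noindent\emph{(i)} \eqref{Geta} is a potential game for every $\eta>0$.

\noindent\emph{(ii)} \eqref{Geta} is a potential game for a sequence of radii tending to zero.

\noindent\emph{(iii)} For all $i\ne j$, each $(i,j)$-interaction $w$ satisfies $\cL_iw=\cL_jw$, and also $\cL_i^2w=0$ if $n_i\ne n_j$.

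\noindent If $P$ is globally Lipschitz, these conditions hold if and only if each $(i,j)$-interaction satisfies
\begin{equation}\label{eq:ultra}
\Delta_{x_i}w=\Delta_{x_j}w\ \text{ when }n_i=n_j,\qquad w=0\ \text{ when }n_i\ne n_j .
\end{equation}
\end{theorem}
\begin{proof}
The game \eqref{Geta} has a potential exactly when the continuous field $F^\eta$ is a gradient. By the Poincar\'e lemma, this means that its distributional Jacobian is symmetric, as in the criterion of \cite{MS}. The diagonal blocks are always symmetric. By \eqref{eq:F}, the remaining condition is
\begin{equation}\label{eq:sym}
\cA_i^\eta w=\cA_j^\eta w\quad\text{for all $i\ne j$ and all $(i,j)$-interactions }w.
\end{equation}
All operators involved commute with convolution. Each of our identities therefore holds for $P$ if and only if it holds for all mollifications of $P$, and we may assume that $P$ is such a mollification.

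Clearly (i) implies (ii). By Lemma \ref{lem:mean}-(i),
\[
\cA_i^\eta w=w+\frac{\eta^2}{2}\cL_iw+\frac{\eta^4}{8}\cdot\frac{n_i+2}{n_i+4}\,\cL_i^2w+\cO(\eta^6).
\]
Under (ii), comparing coefficients in \eqref{eq:sym} yields
\[
\cL_iw=\cL_jw,\qquad\frac{n_i+2}{n_i+4}\,\cL_i^2w=\frac{n_j+2}{n_j+4}\,\cL_j^2w .
\]
The first identity gives $\cL_i^2w=\cL_i\cL_jw=\cL_j^2w$. The second then forces this function to vanish when $n_i\neq n_j$, which proves (iii).

Now assume (iii). If $n_i=n_j$, Lemma \ref{lem:mean}-(ii) gives \eqref{eq:sym} for every $\eta$. If $n_i\ne n_j$, then $\cL_i^2w=\cL_j^2w=0$, and both sides of \eqref{eq:sym} equal $w+\frac{\eta^2}{2}\cL_iw$. This proves (i).

Finally, \eqref{eq:ultra} always implies (iii). For the converse, let $P$ be globally Lipschitz, so that its mollifications have bounded first and second derivatives. Suppose that (iii) holds and $n_i\ne n_j$. The mean $\cA_i^\eta w=w+\frac{\eta^2}{2}\cL_iw$ stays bounded as $\eta\to\infty$, so $\cL_iw=0$. By Liouville's theorem, $w$ is constant in $x_i$. It is also the derivative of a bounded function along a coordinate of $x_i$. Hence $w=0$.
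\end{proof}

\begin{remark}\label{rem:examples}
Condition (iii) is linear in $P$. It holds for private terms, for polynomials of degree at most three, and for terms $\psi(\sum_{i\in I}O_ix_i)$ in which the players in $I$ have equal dimensions and the $O_i$ are orthogonal. For $\psi(x_1+2x_2)$ it says that the second derivatives of $\psi$ are harmonic. If $\psi$ is Lipschitz, the Liouville argument above then makes $\psi$ affine.
\end{remark}

\begin{remark}
If $P$ is $L_0$-Lipschitz, then $F^\eta$ is $(L_0\sqrt n/\eta)$-Lipschitz. This follows from \eqref{eq:F} and the bound $\E|\langle v_i,e\rangle|\le n_i^{-1/2}$ for unit vectors $e$. Under \eqref{eq:ultra}, the smoothed game thus has the smooth potential required by the analysis in \cite{Xiao}, even when the coupling is nonsmooth.
\end{remark}

\section{Universality of Smoothed Games}\label{sec:universal}

If $P\in\cP_\theta$, each smoothed cost $\cA_i^\eta P$ again belongs to $\cP_\theta$. We now show that these $N$ costs can be essentially unrelated. The target of the simulation is a game of the following form, which need not have a potential.

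\begin{tcolorbox}
\textbf{Assumption A.} Player $i\in[N]$ selects $b_i\in\R^d$ and has cost $\frac12\|b\|^2-g_i(b)$, where\\
(A1) (Conditioning) each $\nabla g_i$ is $\theta'$-Lipschitz on $\R^{Nd}$, for some $\theta'\in(0,1)$;\\
(A2) (Localization) each $g_i$ vanishes outside $R\Ball$, for some $R\ge1$.
\end{tcolorbox}

We denote the gradient map of this game by $\Phi(b)\triangleq b-(\nabla_{b_i}g_i(b))_{i=1}^N$. As in Section \ref{sec:quartic}, we split $x_i=(a_i,z_i)\in\R^d\times\R^{n_i-d}$, and we write $x=(a,z)$.

\begin{theorem}[Universality at all radii]\label{thm:universal}
Let Assumption $\mathrm A$ hold, let $\theta\in(\theta',1)$ and $\nu>0$, and put $M\triangleq6R\sqrt N$. There are a rational $\rho\in(0,\frac1{4M}]$ and a constant $\Lambda\ge2$, depending only on $N,R,\theta',\theta,\nu$, for which the following holds. If $n_i\ge\Lambda d$ for all $i$, there is a potential $P\in\cP_\theta$, positively homogeneous of degree two, such that for every $\eta>0$:

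\noindent\emph{(i)} $\|F^\eta(x)\|\ge\frac12\|x\|-\frac13M\rho\eta$ for all $x$.

\noindent\emph{(ii)} Whenever $\|x\|\le M\rho\eta$,
\[
\Big\|F^\eta(x)-\Big(\rho\eta\,\Phi\big(\tfrac{a}{\rho\eta}\big),\,z\Big)\Big\|\le\nu\rho\eta .
\]
Moreover, $P(x)$ and $\nabla P(x)$ are given explicitly by the value and gradient of one $g_i$ at one point.
\end{theorem}
\begin{proof}
For $z\ne0$, define
\[
r(z)\triangleq\rho\|z\|,\qquad\chi_i(z)\triangleq\phi\Big(\frac{4\|z_i\|^2}{\|z\|^2}-2\Big).
\]
At most one $\chi_i(z)$ is nonzero, and $\chi_i(z)=1$ if $\|z_i\|^2\ge\frac34\|z\|^2$. Put $\hat g_i(a,r)\triangleq r^2g_i(a/r)$ for $r>0$, and set
\begin{equation}\label{eq:Q}
Q(a,z)\triangleq\sum_{i=1}^N\chi_i(z)\,\hat g_i(a,r(z)),\qquad Q(a,0)\triangleq0,\qquad P\triangleq\tfrac12\|x\|^2-Q .
\end{equation}
The homogeneity and the last assertion are immediate. Below, $C$ denotes constants that depend only on $N$ and $R$.

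\smallskip
\noindent\emph{Step 1: $P\in\cP_\theta$.} Assumption A gives $\|\nabla g_i\|\le R$ and $|g_i|\le R^2$. Evaluate $g_i$ and its derivatives at $b=a/r$, and recall that they vanish unless $\|b\|\le R$. Then $|\hat g_i|\le R^2r^2$ and
\begin{gather}
\|\nabla_a\hat g_i\|=r\|\nabla g_i\|\le Rr,\qquad|\partial_r\hat g_i|=r\,|2g_i-b^\top\nabla g_i|\le3R^2r,\notag\\
\|\nabla^2_{aa}\hat g_i\|\le\theta',\qquad\|\partial_r\nabla_a\hat g_i\|=\|\nabla g_i-\nabla^2g_i\,b\|\le2R,\label{eq:ghat}\\
|\partial_r^2\hat g_i|=|2g_i-2b^\top\nabla g_i+b^\top\nabla^2g_i\,b|\le5R^2.\notag
\end{gather}
We also have $\|\nabla r\|=\rho$, $\|\nabla^2r\|\le\rho^2/r$, $\|\nabla\chi_i\|\le C\rho/r$, and $\|\nabla^2\chi_i\|\le C\rho^2/r^2$. Since $\sum_i\chi_i\le1$, the product and chain rules give, for $z\ne0$,
\begin{gather}
|Q|\le R^2r^2,\qquad\|\nabla_aQ\|\le Rr,\qquad\|\nabla_zQ\|\le C\rho r,\label{eq:Q1}\\
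\|\nabla^2_{aa}Q\|\le\theta',\qquad\|\nabla^2_{az}Q\|\le C\rho,\qquad\|\nabla^2_{zz}Q\|\le C\rho^2.\label{eq:Q2}
\end{gather}
By \eqref{eq:Q1}, $Q$ is $C^1$ on $\R^n$, with zero gradient on the subspace $\{z=0\}$. By \eqref{eq:Q2}, for small $\rho$ its gradient is locally $\theta$-Lipschitz off this subspace. A segment either lies in the subspace or meets it at most once. Hence $\nabla Q$ is $\theta$-Lipschitz on $\R^n$.

\smallskip
\noindent\emph{Step 2: proof of (i).} Homogeneity gives $F^\eta(x)=\eta F^1(x/\eta)$, so it suffices to treat $\eta=1$ in both (i) and (ii). For small $\rho$, \eqref{eq:Q1} gives $\|\nabla Q(x)\|\le2R\rho\|x\|$. Thus
\begin{equation}\label{eq:Hsmall}
\|H_i^1(x)\|\le2R\rho\,(\|x\|+1),\qquad\|H^1(x)\|\le\tfrac13M\rho\,(\|x\|+1).
\end{equation}
Claim (i) follows from \eqref{eq:H} and $M\rho\le\frac14$.

\smallskip
\noindent\emph{Step 3: proof of (ii).} Let $\|x\|\le M\rho\le\frac14$ and fix $i$. Split $u_i=(u^a,u^z)$ in the same way as $x_i$, and put
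\[
s\triangleq\|z+u^z\|,\qquad Z\triangleq\big\|\rho^{-1}\nabla_aQ(x+u_i)-\nabla g_i(a/\rho)\big\| .
\]
Note that $s\le\frac54$ and $|s-1|\le M\rho+(1-\|u^z\|)$.

Suppose first that $\|u^z\|\ge\frac34$. Then $s\ge\frac12$, while the blocks of $z+u^z$ other than the $i$th have total norm at most $\frac14$. Hence $\chi_i(z+u^z)=1$, and
\[
\rho^{-1}\nabla_aQ(x+u_i)=\nabla_a\hat g_i\big((a+u^a)/\rho,\,s\big).
\]
Since $\nabla g_i(a/\rho)=\nabla_a\hat g_i(a/\rho,1)$, \eqref{eq:ghat} yields $Z\le\|u^a\|/\rho+2R|s-1|$. If instead $\|u^z\|<\frac34$, then \eqref{eq:Q1} yields $Z\le Rs+R\le3R\le12R(1-\|u^z\|)$. In both cases,
\[
Z\le\|u^a\|/\rho+2RM\rho+12R\,(1-\|u^z\|).
\]
Each coordinate of $u_i$ has second moment $1/(n_i+2)$. Therefore
\[
\E\|u^a\|\le\Lambda^{-1/2},\qquad\E[1-\|u^z\|]\le\E[1-\|u^z\|^2]=\frac{d+2}{n_i+2}\le\frac3\Lambda .
\]
By \eqref{eq:Q1}, we also have $\rho^{-1}\|\nabla_zQ(x+u_i)\|\le C\rho$. Taking expectations in block $i$, we obtain
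\[
\big\|\rho^{-1}H_i^1(x)-\big(\nabla_{b_i}g_i(a/\rho),0\big)\big\|\le C\rho+\rho^{-1}\Lambda^{-1/2}+36R/\Lambda .
\]
Choose first $\rho$ small and then $\Lambda$ large, so that the right side is at most $\nu/\sqrt N$. Together with \eqref{eq:H}, this proves (ii).
\end{proof}

\begin{remark}
Part (ii) reproduces the target game near the origin, and part (i) excludes approximate equilibria elsewhere. Indeed, since $M\ge6$, any $x$ with $\|F^\eta(x)\|\le\rho\eta$ has $\|x\|\le M\rho\eta$. For $\nu\le1$ it follows that
\begin{equation}\label{eq:transfer}
\|F^\eta(x)\|\le\nu\rho\eta\quad\Longrightarrow\quad\big\|\Phi\big(\tfrac a{\rho\eta}\big)\big\|\le2\nu .
\end{equation}
\end{remark}

\section{Exact Complexity Thresholds}\label{sec:threshold}

In this section, $N$ and $\theta$ are fixed, the players are ordered so that $n_1\ge\dots\ge n_N$, and
\[
K\triangleq\lfloor\theta^{-2}\rfloor=\Big\lfloor\Big(\frac{\kappa+1}{\kappa-1}\Big)^2\Big\rfloor\ge1 .
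\]
A query returns $P(x)$ and $\nabla P(x)$ at any chosen $x\in\R^n$.

\subsection{An Enumerated Gradient-Response Scheme}

Any $K$ blocks of $H^\eta$ together form a nonexpansive map, because $\theta\sqrt K\le1$. We can therefore run damped gradient play for the $K$ largest players and enumerate the strategies of the others. Write $x=(y,w)$, where $y$ collects the first $\min\{K,N\}$ blocks and $w\in\R^m$, with $m\triangleq\sum_{i>K}n_i$. If $K\ge N$, then $m=0$ and nothing is enumerated.

We assume that $\|\nabla P(0)\|\le\eta$. With exact gradients, this is arranged by logarithmically many gradient steps on $P$ and a translation. We allow the gradient oracle to be unbiased with variance at most $\sigma^2\eta^2$. Replacing $P$ by $\eta^{-2}P(\eta\,\bullet)$, we may take $\eta=1$, and we write $H=H^1$ and $F=F^1$. Let $\widehat H_i(x)$ be the average of $S$ fresh oracle estimates of $\nabla_{x_i}Q(x+u_i)$, with independent copies of $u_i$. Then $\widehat H(x)$ costs $NS$ queries, and
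\begin{equation}\label{eq:var}
\E\|\widehat H(x)-H(x)\|^2\le N(1+\sigma^2)/S .
\end{equation}

\begin{algorithm}[htbp]
\caption{~Enumerated gradient-response scheme}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: accuracy $\epsilon\in(0,1]$.
\State Set $D=\frac{1+\sqrt N}{1-\theta}$, $\lambda=\frac{\epsilon}{4D}$, $\delta=\frac{\lambda\epsilon}{32\sqrt N}$, and $T=\lceil\lambda^{-1}\log(D/\delta)\rceil$.
\State Take a $\delta$-net $W$ of $D\Ball\subseteq\R^m$ with $|W|\le(3D/\delta)^m$.
\State Set $S=\lceil3N(1+\sigma^2)|W|(T+1)/\delta^2\rceil$.
\For{$w\in W$}
\State Set $y^0=0$ and $y^{t+1}=(1-\lambda)\widehat H_y(y^t,w)$ for $t=0,\dots,T-1$;
\State Record the candidate $x=(y^T,w)$ and its score $\|x-\widehat H(x)\|$;
\EndFor
\State \textbf{Output}: a candidate with the smallest score.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $P\in\cP_\theta$ satisfy $\|\nabla P(0)\|\le\eta$. With probability at least $2/3$, Algorithm \ref{alg} returns a point of relative accuracy $\epsilon$. It makes at most $(1+\sigma^2)(C/\epsilon)^{4m+7}$ queries, where $C$ depends only on $N$ and $\theta$.
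\end{theorem}
\begin{proof}
Since $\|H(x)\|\le1+\theta\|x\|+\sqrt N$, the map $H$ sends $D\Ball$ into itself. By Brouwer's theorem, there is $x^*=(y^*,w^*)\in D\Ball$ with $x^*=(1-\lambda)H(x^*)$. It satisfies $\|F(x^*)\|\le\lambda D=\epsilon/4$.

By \eqref{eq:var}, Chebyshev's inequality, and a union bound, all $|W|(T+1)$ estimates have error at most $\delta$ with probability at least $2/3$. Assume this event, and consider $w\in W$ with $\|w-w^*\|\le\delta$. As $H_y$ is nonexpansive,
\[
\|y^{t+1}-y^*\|\le(1-\lambda)\big(\|y^t-y^*\|+2\delta\big).
\]
Thus $\|y^T-y^*\|\le\delta+2\delta/\lambda$, and the candidate lies within $4\delta/\lambda$ of $x^*$. The map $F$ is $2\sqrt N$-Lipschitz, so this candidate has residual at most $\epsilon/4+8\sqrt N\delta/\lambda=\epsilon/2$. The output then has residual at most $\epsilon/2+2\delta\le\epsilon$. The number of queries is $NS|W|(T+1)$, which gives the stated bound.
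\end{proof}

\subsection{Lower Bounds}

We next show that one more player suffices for hardness. The game below uses almost all of the allowed curvature to make each player imitate the average strategy. Profiles with $b_1=\dots=b_N$ are then nearly neutral, and an arbitrarily weak perturbation decides which of them are equilibria.

\begin{lemma}\label{lem:game}
Let $N\ge2$ and $\theta\in(N^{-1/2},1)$. There are $\theta'<\theta$, $R\ge1$, and $\nu\in(0,1]$, depending only on $N$ and $\theta$, with the following property. For every map $B$ of Lemma \ref{lem:brouwer}, there is a game satisfying Assumption $\mathrm A$ such that
\[
\|\Phi(b)\|\le2\nu\quad\Longrightarrow\quad\|b_2-B(b_2)\|\le\epsilon_0 .
\]
Each $g_i(b)$ and $\nabla g_i(b)$ is given explicitly by the value and Jacobian of $B$ at $b_2$.
\end{lemma}
\begin{proof}
Let $O_i\in\R^{N\times N}$ be the reflection that exchanges the $i$th coordinate vector and $N^{-1/2}(1,\dots,1)$. It is symmetric and orthogonal. Define
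\[
q_i(b)\triangleq\frac1{2\sqrt N}\sum_{j,l=1}^N(O_i)_{jl}\,\langle b_j,b_l\rangle .
\]
Then $\|\nabla^2q_i\|=N^{-1/2}$ and $\nabla_{b_i}q_i(b)=\bar b\triangleq\frac1N\sum_jb_j$. Put $R_0\triangleq30N$ and
\[
p(b)\triangleq\phi\big(2-\|b\|^2/R_0^2\big)\,\langle b_1,B(b_2)\rangle .
\]
This function vanishes unless $\|b\|^2\le2R_0^2$. Since $\|B\|\le1$, we have $\|\nabla_{b_1}p\|\le7$. By Lemma \ref{lem:brouwer}-(i), $\nabla p$ is $C_N$-Lipschitz for some $C_N$ that depends only on $N$. Choose a rational $\beta\in(0,1]$ such that
\[
\theta'\triangleq N^{-1/2}+\beta NC_N<\theta .
\]

We localize $q_i$ by a logarithmic cutoff. Put $\tau\triangleq\beta/14$ and $\zeta(b)\triangleq1-\phi(\tau\log(\|b\|/R_0))$, with $\zeta(0)=1$. Then $\zeta=1$ on $R_0\Ball$, and $\zeta=0$ outside the ball of radius $R\triangleq R_0e^{1/\tau}$. Moreover, $\|\nabla\zeta(b)\|\le\frac32\tau/\|b\|$ and $\|\nabla^2\zeta(b)\|\le8\tau/\|b\|^2$. By the product rule,
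\begin{equation}\label{eq:cut}
\|\nabla^2(\zeta q_i)\|\le N^{-1/2}(1+3\tau+4\tau)=N^{-1/2}(1+\beta/2).
\end{equation}
It follows that Assumption A holds for
\[
g_1\triangleq\frac{\zeta q_1}{1+\beta}+\beta Np,\qquad g_i\triangleq\frac{\zeta q_i}{1+\beta}\quad(i\ge2).
\]

Let $\nu\triangleq\beta\epsilon_0/4$, and suppose that $e\triangleq\Phi(b)$ has norm at most $2\nu\le\beta$. Each $\zeta q_i$ has zero gradient at the origin, so \eqref{eq:cut} gives
\[
\beta\ge\|e\|\ge\|b\|-\frac{1+\beta/2}{1+\beta}\|b\|-7\beta N\ge\frac\beta4\|b\|-7\beta N .
\]
Hence $\|b\|\le4+28N\le R_0$. On this ball both cutoffs equal one and have zero gradient. Writing $\bar e\triangleq\frac1N\sum_ie_i$, we find
\[
e_2=b_2-\frac{\bar b}{1+\beta},\qquad\bar e=\frac{\beta\,\bar b}{1+\beta}-\beta B(b_2).
\]
Therefore $b_2-B(b_2)=e_2+\bar e/\beta$, which has norm at most $2\|e\|/\beta\le\epsilon_0$.
\end{proof}

In statements about PPAD, the potential is given by a polynomial-time Turing machine that evaluates it and its gradient to any requested precision. Its membership in the stated class is promised.

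\begin{theorem}[Lower bound]\label{thm:lower}
Suppose that $K<N$, that is, $\kappa>(\sqrt N+1)/(\sqrt N-1)$. There is $c=c(N,\theta)\in(0,1]$ for which the following holds. Given $P\in\cP_\theta$, consider the problem of finding any pair $(\eta,x)$ with
\[
\eta>0\quad\text{and}\quad\|F^\eta(x)\|\le c\,\eta .
\]
\emph{(i)} If $n_{K+1}$ is sufficiently large, every randomized algorithm that succeeds with probability at least $2/3$ needs at least $2^{c\,n_{K+1}}$ queries in the worst case.

\noindent\emph{(ii)} The problem is PPAD-hard.

\noindent Both statements hold for potentials that are positively homogeneous of degree two, and hence minimized at the origin.
\end{theorem}
\begin{proof}
We have $\theta>(K+1)^{-1/2}$. Take $\theta',R,\nu$ from Lemma \ref{lem:game} and then $\rho,\Lambda$ from Theorem \ref{thm:universal}, both for $K+1$ players. Consider an \textsc{End-of-Line} instance with $\Lambda C_0k\le n_{K+1}$. Lemma \ref{lem:brouwer}, Lemma \ref{lem:game}, and Theorem \ref{thm:universal} convert it into a potential for the first $K+1$ players. Adding $\frac12\|x_i\|^2$ for each remaining player gives a homogeneous $P\in\cP_\theta$ and leaves the first $K+1$ blocks of $F^\eta$ unchanged.

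A query to $P$ can be answered with at most $C_0$ neighbor queries. If $\|F^\eta(x)\|\le\nu\rho\eta$, then \eqref{eq:transfer} and Lemma \ref{lem:game} show that $b_2=a_2/(\rho\eta)$ satisfies $\|b_2-B(b_2)\|\le\epsilon_0$. A solution of the instance is then found with at most $C_0$ further neighbor queries.

For (i), take $k=\lfloor n_{K+1}/(\Lambda C_0)\rfloor$. An algorithm making $q$ queries to $P$ yields one that queries the sink within $C_0(q+1)+1$ neighbor queries. By Lemma \ref{lem:eol}, this number exceeds $2^k/8$. This proves (i) for a sufficiently small $c\le\nu\rho$.

For (ii), start from an instance given by circuits and set every $n_i=\lceil\Lambda C_0k\rceil$. The formulas for $P$ and $\nabla P$ involve only $B$, its Jacobian, $\phi$, $\phi'$, arithmetic, square roots, and logarithms. They can thus be evaluated to any precision in polynomial time. The recovery of a solution also takes polynomial time.
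\end{proof}

When $K<N$ we have $m\le Nn_{K+1}$. Theorems \ref{thm:upper} and \ref{thm:lower} therefore combine as follows.

\begin{corollary}[Query complexity]
Fix $N$, $\theta$, and a sufficiently small $\epsilon>0$. Over all $P\in\cP_\theta$ with $\|\nabla P(0)\|\le\eta$, the randomized query complexity of reaching relative accuracy $\epsilon$ in \eqref{Geta} is $\cO(1)$ if $K\ge N$, and $2^{\Theta(n_{K+1})}$ if $K<N$.
\end{corollary}

\begin{remark}
The lower bound also applies to compact strategy sets and the projected residual used in \cite{Xiao}. Let $X_i=\Ball$, $X=\prod_iX_i$, and $\eta\le1$. By \eqref{eq:Hsmall} and homogeneity, $H^\eta$ maps $X$ into $X$. For $x\in X$ and a stepsize $\gamma\in(0,1]$, the point $x-\gamma F^\eta(x)=(1-\gamma)x+\gamma H^\eta(x)$ thus lies in $X$, so the projected residual equals $F^\eta(x)$. The diameter of $X$ and the Lipschitz constant of $P$ on $X+\Ball$ are bounded in terms of $N$. No bound polynomial in these quantities, $n$, $1/\eta$, and $1/\epsilon$ can therefore hold for general potential games.
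\end{remark}

\subsection{Nonsmooth Potentials}

For a Lipschitz potential, the residual need not shrink with the radius. A single point of nondifferentiability is enough to make a constant residual hard to reach.

\begin{corollary}[Convex Lipschitz potentials]\label{cor:lip}
There is an absolute constant $c_1>0$ such that the following holds for two players and all sufficiently large $n_2\le n_1$. Given a convex $1$-Lipschitz potential minimized at the origin, finding any $\eta>0$ and $x$ with $\|F^\eta(x)\|\le c_1$ requires $2^{c_1n_2}$ randomized value and subgradient queries in the worst case. The problem is also PPAD-hard.
\end{corollary}
\begin{proof}
Take $N=2$ and $\theta=3/4$, and let $P$ and $c$ be as in the proof of Theorem \ref{thm:lower}. The function $V\triangleq\sqrt P$ is the gauge of the convex set $\{P\le1\}$. It is sublinear and $V(x)\le\|x\|$, so it is convex and $1$-Lipschitz. Off the origin it is $C^1$, with $\nabla P=2V\nabla V$. Hence one query to $P$ answers a query to $V$.

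Let $F_V^\eta$ and $F_P^\eta$ be the two smoothed gradient maps. Since $F_V^\eta(x)=F_V^1(x/\eta)$, it suffices to consider $\eta=1$. Put $\mu_i\triangleq\E[V(x+u_i)]\in[0,\|x\|+1]$. Then
\[
F^1_{P,i}(x)=2\mu_iF^1_{V,i}(x)+2\,\E\big[(V(x+u_i)-\mu_i)\,\nabla_{x_i}V(x+u_i)\big].
\]
A $1$-Lipschitz function of a uniform point in the unit ball of $\R^{n_i}$ has variance $\cO(1/n_i)$ \cite{Led}. Consequently,
\[
\|F_P^1(x)\|\le2(\|x\|+1)\,\|F_V^1(x)\|+\cO(n_2^{-1/2}).
\]
Suppose that $\|F_V^1(x)\|\le c/8$. By Theorem \ref{thm:universal}-(i), the left side is at least $\frac12\|x\|-\frac1{12}$. For large $n_2$ this forces $\|x\|\le2$, and then $\|F_P^1(x)\|\le\frac34c+\cO(n_2^{-1/2})\le c$. Both claims follow from Theorem \ref{thm:lower} with $c_1=c/8$.
\end{proof}

\section{Conclusions}\label{sec:concl}

Player-wise smoothing preserves a potential at all radii only under an explicit differential condition on the interactions. In general it can produce essentially any game of the same conditioning. The cost of solving the smoothed game is governed by the dimension of the $(K+1)$st largest player, where $K$ is determined exactly by the condition number. These lower bounds concern the surrogate alone: in each hard instance, the original game has a unique equilibrium at the origin. An efficient CNE-seeking scheme for general coupled costs must therefore avoid solving \eqref{Geta} as an intermediate step. We have not determined the optimal dependence on $\epsilon$, or the behavior of the constants near the thresholds.

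\appendix
\section{Proof of Lemma \ref{lem:brouwer}}\label{app}

Following \cite{Rub}, we place the vertices at codewords. Following \cite{HPV}, the map pushes points forward on the resulting paths, backward at a small distance from them, and toward the known source farther away.

\medskip
\noindent\textbf{Codewords.} Asymptotically good codes \cite{Spi} provide an absolute constant $\alpha>0$, a length $\ell=\cO(k)$, and a polynomial-time encoding $c:\{0,1\}^k\to\{\pm\ell^{-1/2}\}^\ell$. A polynomial-time decoder recovers $v$ from any sign vector that differs from the signs of $c(v)$ in at most $\alpha\ell$ places. By padding and decreasing $\alpha$, we may take $\ell$ to be a square. Fix a rational $\delta\in(0,\frac1{100}]$ with $16\delta^2\le\alpha$. We use two facts.

\begin{itemize}
\item[(D1)] If $t\ge\frac14$ and $\|y-t\,c(v)\|\le\delta$, then the signs of $y$ decode to $v$, however signs are assigned to zero entries. Indeed, each wrong sign contributes at least $1/(16\ell)$ to the squared distance.
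\item[(D2)] If in addition $y=\lambda c(v')+\lambda'c(v'')$ with $\lambda\ge\lambda'\ge0$, then $v=v'$. Indeed, the signs of $y$ can be taken to be those of $c(v')$.
\end{itemize}

\noindent\textbf{Nodes and arcs.} Let $d=2\ell$, and view each point of $\R^d$ as a pair of halves. A nonisolated vertex $v$ has two nodes, $v^0=(c(v),0)$ and $v^1=(0,c(v))$. Draw the arcs $v^0\to v^1$, and an arc $u^1\to v^0$ for each edge $u\to v$. We identify an arc with the segment between its endpoints, which lie in different halves. Each component is a directed path or a directed cycle with at least four nodes. The node $o\triangleq(c(0),0)$ starts a path. Every other first or last node of a path belongs to a solution.

List the nodes of each component in order as $(w_j)_{j\in\mathbb Z}$. On a cycle the list is periodic. On a path, $w_0$ is the first node, and the list is constant before the first node and after the last. Define
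\[
\Gamma(s)\triangleq w_j+\phi(s-j)(w_{j+1}-w_j),\qquad s\in[j,j+1].
\]
The curve $\Gamma$ is $C^1$, and $\Gamma'$ is bounded and Lipschitz with absolute constants.

\medskip
\noindent\textbf{Position.} Call an arc \emph{near} $x$ if its distance from $x$ is less than $\delta$. The \emph{weights} of its endpoints are the barycentric coordinates of the projection of $x$ onto it. Each weight is within $\delta$ of the norm of the corresponding half of $x$. By (D1), an endpoint of weight at least $\frac14$ is determined by $x$.

Suppose that two distinct arcs are near $x$. In one half their endpoints differ, so both weights there are less than $\frac14+2\delta<0.3$. In the other half they therefore share an endpoint, of weight greater than $0.7$ on both arcs. As a node lies on at most two arcs, at most two arcs are near $x$.

Let $w_j\to w_{j+1}$ be near $x$, and let $y$ and $y'$ be the halves of $x$ corresponding to $w_j$ and $w_{j+1}$. Define
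\[
s(x)\triangleq j+\phi\big(\tfrac12+2\|y'\|^2-2\|y\|^2\big)\in[j,j+1].
\]
If $t$ is the weight of $w_{j+1}$, the argument of $\phi$ is within $5\delta$ of $4t-\frac32$. Thus $s(x)=j$ when $t<0.3$, and $s(x)=j+1$ when $t>0.7$. The definition is therefore independent of the choice of the near arc, where on a cycle $s(x)$ is taken modulo the length.

\medskip
\noindent\textbf{The map.} Summing over all arcs $e$, put
\[
h(x)\triangleq\sum_e\phi\big(2-8\dist(x,e)^2/\delta^2\big).
\]
Then $h(x)\ge1$ if some arc is within $\delta/3$ of $x$, and $h(x)=0$ if no arc is closer than $\delta/2$. If some arc is near $x$, use the curve of its component to define
\[
B(x)\triangleq o+\phi(2h(x))\Big[\Gamma\Big(s(x)-2+4\phi\big(2h(x)-1\big)\Big)-o\Big].
\]
Otherwise let $B(x)\triangleq o$. The values are convex combinations of unit vectors, so $\|B\|\le1$.

\medskip
\noindent\textbf{Proof of (i).} On the ball of radius $\delta/2$ about $x$, only arcs near $x$ contribute to $h$. If there are none, $B$ is constant on this ball. Otherwise there are at most two, and $\|x\|\le2$. In a neighborhood of $x$, the map $B$ is then built by a bounded number of sums, products, and compositions from $\phi$, $\Gamma$, the squared norms of the halves, and the functions $\dist(\bullet,e)^2$. The last have $2$-Lipschitz gradients because segments are convex. Hence the Jacobian of $B$ is bounded and locally Lipschitz with absolute constants. Since $\R^d$ is convex, the same bounds hold globally.

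\medskip
\noindent\textbf{Proof of (ii).} Decode the signs of both halves of $x$. Every near arc has an endpoint of weight at least $\frac12$, so it is incident to one of the two decoded nodes. A bounded number of neighbor queries therefore finds all near arcs and all nodes within three steps of them. These determine $B$ in a neighborhood of $x$ by a piecewise polynomial formula with rational coefficients.

\medskip
\noindent\textbf{Proof of (iii).} Let $\epsilon_0\triangleq\delta/3$, and suppose that $\|x-B(x)\|\le\epsilon_0$. We show that some arc near $x$ has an endpoint belonging to a solution. The procedure in (ii) then finds it.

\emph{Case 1: $B(x)$ lies on an arc.} Then $h(x)\ge1$, so $B(x)=\Gamma(s+2)$ with $s=s(x)$. Let $j=\lfloor s+2\rfloor$. If $w_j\ne w_{j+1}$, the arc $w_j\to w_{j+1}$ contains $B(x)$ and is near $x$. This gives $s\in[j,j+1]$, modulo the length on a cycle. That is impossible, because $[j,j+1]\subseteq(s+1,s+3]$ and cycles have length at least four. Hence $w_j=w_{j+1}$, and $B(x)$ is the last node of a path.

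\emph{Case 2: $B(x)$ lies on no arc.} Then $0<h(x)<\frac12$. Some arc $w_j\to w_{j+1}$ is within $\delta/2$ of $x$, and $B(x)$ is a convex combination of $o$, $w_{j-2}$, and $w_{j-1}$. Moreover, $B(x)$ is within $\delta$ of a point of this arc, at which some endpoint $w$ has weight at least $\frac12$. At most two distinct nodes among $o,w_{j-2},w_{j-1}$ lie in the same half as $w$. By (D2), $w$ is one of them.

Four consecutive nodes of a cycle are distinct, and $o$ has no incoming arc. It follows that $w_j$ is the first node of a path. If $w_j=o$, then $w_{j-2}=w_{j-1}=o$ and $B(x)=o$ lies on an arc, contrary to the assumption of this case. Hence $w_j$ belongs to a source other than $0$. \hfill$\square$

\end{document}
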